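\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vs}{\varsigma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\half}{\tfrac12}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\rank}{\operatorname{rank}}
\newenvironment{proof}{\noindent Proof.\ }{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Trichotomy for Canonical Duality\\ with Arbitrary Linear Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of $V(\Lambda(x))+\half x^TA_0x-f^Tx$, where $\Lambda$ is a quadratic map, $V$ is convex, and the canonical (semidefinite) dual is strictly feasible. We determine all pairs $(A_0,\Lambda)$ for which the duality gap vanishes for every such $V$ and every $f$. The answer depends on one integer $\kappa$, defined by linear algebra on the boundary of the dual feasible set. The gap always vanishes if and only if $\kappa\ge0$, and this is exactly when a generic linear perturbation removes degeneracy. Local minimizers are always global if and only if $\kappa\ge1$. For many copies of a fixed rational pair, coupled by a strictly convex quadratic $V$, the optimal value can be approximated in polynomial time if $\kappa\ge0$ and is NP-hard to approximate if $\kappa<0$. For homogeneous $\Lambda$ we express $\kappa$ through the factors of a determinant. We also compute it for every anchored sensor network.
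\end{abstract}

\noindent\textbf{Subject Class:} 49N15, 90C20, 90C22, 90C26\\
\textbf{Keywords:} Canonical duality, semidefinite relaxation, hidden convexity, linear perturbation, complexity dichotomy.

\section{Problems and motivations}

This paper concerns the family of problems
\begin{equation}
(\mathcal P):\quad \min_{x\in\R^n}\Big\{P(x)=V(\Lambda(x))+\half x^TA_0x-f^Tx\Big\},
\end{equation}
where $V$ is convex and
\[
\Lambda_k(x)=\half x^TA_kx-b_k^Tx,\qquad k=1,\dots,m.
\]
The matrices $A_0,\dots,A_m$ are symmetric. We call $(A_0,\Lambda)$ the \emph{operator} and $f$ the \emph{load}. The operator is fixed, while $V$ and $f$ vary. The family contains quadratically constrained quadratic programs, least squares for quadratic equations, and sensor network localization.

Canonical duality theory \cite{GS} attaches to $(\mathcal P)$ a concave maximization problem over a spectrahedron, the dual of the usual semidefinite (SDP) relaxation. An interior dual solution gives a global minimizer, but a boundary solution may not. For least squares with two quadratic forms that have a positive definite combination, Wu, Li and Gao \cite[Proposition 2]{WLG} showed that a small change of the load moves the dual solution to the interior. They found numerically that this fails for many forms, and turned to a quadratic perturbation. Gao \cite{Gao} had conjectured a link between failure of the canonical dual and NP-hardness. Two questions arise. For which operators does linear perturbation always work? Can another efficient method handle any of the remaining operators?

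Many sufficient conditions for a zero gap are known. They cover one constraint \cite{More}, certain diagonal problems \cite{BT,BY}, two complex constraints \cite{BE}, matrix variables with many columns \cite{Beck}, and trust regions with few linear cuts \cite{JL}. The closest work is that of Wang and K{\i}l{\i}n\c{c}-Karzan. They give sufficient conditions in terms of Kronecker structure and faces of the dual cone \cite{WK1}. They also characterize convex hull exactness of a single problem, by a condition at every point of its relaxation \cite{WK2,WK3}. Cifuentes, Harris and Sturmfels \cite{CHS} study the set of objectives for which a relaxation is exact. Conditions under which local search succeeds appear in \cite{Mar,BVB,LKB}. To our knowledge, no necessary and sufficient numerical criterion on the operator was known.

To treat equations and inequalities together, fix a closed convex cone $C\subset\R^m$ containing no line, and let $\Gamma$ be the interior of its polar cone. The main case is $C=\{0\}$, $\Gamma=\R^m$. Put
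\[
A(t)=\sum_{k=1}^m t_kA_k,\qquad b(t)=\sum_{k=1}^m t_kb_k,\qquad G(\vs)=A_0+A(\vs).
\]
The following is assumed throughout.

\begin{assumption}\rm\hfill
\begin{description}
\item[(A1)] There is $\vs^0\in\Gamma$ with $G(\vs^0)\succ0$.
\item[(A2)] The function $V:\R^m\to\R\cup\{+\infty\}$ is \emph{admissible}: it is closed, proper and convex, its conjugate satisfies $\dom V^*\subset\overline\Gamma$, and $V^*(\vs^V)<\infty$ for some $\vs^V\in\Gamma$ with $G(\vs^V)\succ0$.
\end{description}
\end{assumption}

The condition $\dom V^*\subset\overline\Gamma$ says that $V(\xi+c)\le V(\xi)$ for $c\in C$. For every $y\in\R^m$ the following two functions are admissible:
\[
V_{y,0}=\text{the indicator function of }y+C,\qquad V_{y,1}=\half\dist(\cdot,y+C)^2.
\]
Indeed, $V_{y,\theta}^*(\vs)=\la y,\vs\ra+\frac\theta2\|\vs\|^2$ on $\overline\Gamma$, and it is $+\infty$ elsewhere. The first function gives constrained problems and the second gives least squares.

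We define an index $\kappa$ of the operator and prove the following trichotomy. Here ``always'' means for every admissible $V$ and every load.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\kappa\ge1$ & $\kappa=0$ & $\kappa<0$\\
\hline
Duality gap always zero (Theorem \ref{gap}) & yes & yes & no\\
Local minimizers always global (Theorem \ref{local}) & yes & no & no\\
Value of coupled copies (Theorem \ref{hard}) & polynomial & polynomial & NP-hard\\
\hline
\end{tabular}
\end{center}
The last row concerns approximation, for a fixed rational operator and $C=\{0\}$. It is a precise form of Gao's conjecture for families of problems. None of the rows decides an individual instance.

Section 2 recalls the dual problem and defines $\kappa$. Section 3 characterizes a zero gap, and Section 4 treats local minimizers. Section 5 analyzes the linear perturbation method and proves the complexity dichotomy. Sections 6 and 7 compute $\kappa$, and Section 8 concludes.

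\section{Canonical duality theory}

The total complementary function is
\[
\Xi(x,\vs)=\half x^TG(\vs)x-(f+b(\vs))^Tx-V^*(\vs),
\]
and $P(x)=\sup_\vs\Xi(x,\vs)$. Let $S=\{\vs:G(\vs)\succeq0\}$. By (A1), its interior is $\{\vs:G(\vs)\succ0\}$. The canonical dual function and the relaxed primal function are
\[
P^d(\vs)=\inf_x\Xi(x,\vs),\qquad R(x)=\sup_{\vs\in S}\Xi(x,\vs).
\]
The function $R$ is closed and convex, and
\begin{equation}\label{coercive}
P\ge R\ge\Xi(\cdot,\vs^V).
\end{equation}
The right side is a strongly convex quadratic. Hence $P$ and $R$ attain their minima, which may be $+\infty$, and
\[
\sup P^d\le\min R\le\min P .
\]
The gap is \emph{zero} if $\sup P^d=\min P$. In particular, an infeasible problem with finite dual value has a gap.

By a \emph{saddle point} we mean a saddle point of $\Xi$ on $\R^n\times S$. One exists when $V$ is finite, since $\Xi(\cdot,\vs^V)$ and $-\Xi(0,\cdot)=V^*$ then have compact sublevel sets \cite[Theorem 37.6]{Roc}. Every saddle point $(\bar x,\bar\vs)$ satisfies
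\begin{equation}\label{equil}
f=G(\bar\vs)\bar x-b(\bar\vs).
\end{equation}
As in \cite{WLG}, it is \emph{non-degenerate} if $G(\bar\vs)\succ0$. In that case $\bar\vs$ is a local, hence global, maximizer of $\Xi(\bar x,\cdot)$ on $\R^m$. Thus $P(\bar x)=P^d(\bar\vs)$ and the gap is zero.

For $\vs$ with $G(\vs)$ singular, define
\begin{gather*}
K=\ker G(\vs),\qquad F=\{t\in\R^m: A(t)K=0,\ b(t)\perp K\},\\
r(\vs)=\dim K,\qquad s(\vs)=m-\dim F.
\end{gather*}
We have $t\in F$ exactly when $\la t,\Lambda(\cdot)\ra$ is invariant under translations by $K$. So $s$ counts the independent components of $\Lambda$ that vary along $K$.

\begin{definition}\rm
A point of $\partial S$ is \emph{regular} if $r$ is constant on a neighbourhood of it in $\partial S$. With $B=\partial S\cap\Gamma$, the \emph{index} of the operator is
\[
\kappa=\min\{r(\vs)-s(\vs):\ \vs\in B\text{ is regular}\},
\]
and $\kappa=+\infty$ if $B$ is empty.
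\end{definition}

Regular points form a dense open subset of $\partial S$. Indeed, $r$ is upper semicontinuous, so any point that minimizes it on a relatively open set is regular.

\begin{example}\rm
Since $s\le m$, we have $\kappa\ge0$ whenever $r\ge m$ on $B$. This covers one constraint, two complex Hermitian constraints, and matrix variables with at least $m$ columns.
\end{example}

\begin{example}\label{product}\rm
Combine several operators that have disjoint variables and disjoint components. Then $S$ is a product. A boundary point is regular exactly when one factor is at a regular boundary point and the others are interior. The index is therefore the smallest index of a factor.
\end{example}

\section{Saddle-point problem}

\subsection{The operator at a regular point}

Write $|z|^2=z^TG(\vs^0)z$. Part (b) of the next lemma is the rigidity that makes our dimension count necessary as well as sufficient.

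\begin{lemma}\label{regular}
Let $\vs\in\partial S$ be regular. Near $\vs$, the set $\partial S$ is an analytic hypersurface. It has an inward normal $\nu\ne0$ at $\vs$ with the following properties.
\begin{description}
\item[(a)] $z^TA(t)z=\la\nu,t\ra|z|^2$ for all $z\in K$ and $t\in\R^m$.
\item[(b)] If $A(t)z=0$ for one nonzero $z\in K$, then $A(t)K=0$.
\item[(c)] The kernel of the second fundamental form at $\vs$ is $\{t:A(t)K=0\}$.
\end{description}
\end{lemma}

\begin{proof}
Choose coordinates in which $G(\vs^0)=I$, and let $\lambda(\sigma)$ be the least eigenvalue of $G(\sigma)$. For $\lambda(\sigma)<1$ put
\begin{equation}\label{proj}
\pi(\sigma)=\frac{\sigma-\lambda(\sigma)\vs^0}{1-\lambda(\sigma)},
\qquad\text{so that}\qquad
G(\pi(\sigma))=\frac{G(\sigma)-\lambda(\sigma)I}{1-\lambda(\sigma)}.
\end{equation}
For $\sigma$ near $\vs$, the point $\pi(\sigma)$ lies in $\partial S$ near $\vs$. So $\lambda(\sigma)$ has constant multiplicity $r$. It is therefore analytic, and its eigenspace has an analytic orthonormal frame $Z(\sigma)$.

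Differentiating $GZ=\lambda Z$ at $\vs$ in the direction $t$ gives
\[
A(t)Z+GZ'=\lambda'Z,\qquad\text{hence}\qquad Z^TA(t)Z=\lambda'I .
\]
This is (a), with $\nu=\nabla\lambda(\vs)$. Taking $t=\vs^0-\vs$ gives $\la\nu,t\ra=1$. Thus $\nu\ne0$, and $\partial S=\{\lambda=0\}$ is locally an analytic hypersurface.

Now let $t\perp\nu$. Then $A(t)Z=-GZ'$, and a second differentiation gives $2A(t)Z'+GZ''=\lambda''Z$. Multiplying by $Z^T$, we obtain
\[
\lambda''I=-2Z'^TGZ' .
\]
Since $G\succeq0$, for each $w\ne0$ we have $A(t)Zw=0$ if and only if $\lambda''=0$. The latter condition does not involve $w$. By (a), the hypothesis of (b) forces $t\perp\nu$, so (b) follows. The second fundamental form is a nonzero multiple of the semidefinite form $t\mapsto\lambda''$ on $\nu^\perp$, which gives (c).
\end{proof}

\begin{lemma}\label{normal}
Let $\vs\in\partial S$ be regular. For $x\in\R^n$ define $L_x:K\to\nu^\perp$ by
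\[
\la t,L_xz\ra=z^T(A(t)x-b(t)),\qquad t\perp\nu .
\]
Then $\max_x\rank L_x=\min\{r,s-1\}$. Moreover, there are a point $x_0$ and a linear map $L:K\to\nu^\perp$ such that
\begin{equation}\label{parab}
\begin{gathered}
\Lambda(x_0+z)=\Lambda(x_0)+Lz+\half|z|^2\nu\qquad(z\in K),\\
\dim\ker L=\max\{0,r-s+1\}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{regular}(a), $F\subset\nu^\perp$. Also $F$ is orthogonal to the range of $L_x$. Hence $\rank L_x\le\min\{r,s-1\}$.

Let $x$ attain the maximal rank $p$, and suppose that $p<r$ and $p<s-1$. Then there are $z\ne0$ in $\ker L_x$, and $t\in\nu^\perp\setminus F$ orthogonal to the range of $L_x$. Take a nonzero $p\times p$ minor $\Delta$ of the bilinear form $\la\cdot,L_x\cdot\ra$, with $\Delta=1$ if $p=0$. Border it by the row $t$ and the column $z$. At $x+hv$ all new entries are $O(h)$, so the bordered minor equals
\[
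h\,\Delta\, z^TA(t)v+O(h^2).
\]
It vanishes by maximality of $p$, for every $v$. Thus $A(t)z=0$. (This step is the maximal rank argument of Flanders \cite{Fla}.) Lemma \ref{regular}(b) gives $A(t)K=0$. Since $t$ is orthogonal to the range of $L_x$, we also get $b(t)\perp K$. So $t\in F$, a contradiction.

Keep this $x$, put $L=L_x$, and write $D\Lambda(x)z=Lz+\ell(z)\nu$ for $z\in K$. By polarizing Lemma \ref{regular}(a), replacing $x$ by $x+w$ with $w\in K$ leaves $L$ unchanged and adds $z^TG(\vs^0)w$ to $\ell(z)$. Choose $w$ to cancel $\ell$, and set $x_0=x+w$. Taylor expansion gives (\ref{parab}).
\end{proof}

Whenever Lemma \ref{normal} is used, we put
\[
f_0=G(\vs)x_0-b(\vs),\qquad \xi_0=\Lambda(x_0)+\half\nu .
\]
Then
\begin{equation}\label{square}
\la\vs,\Lambda(x)\ra+\half x^TA_0x-f_0^Tx=\half(x-x_0)^TG(\vs)(x-x_0)+\text{const},
\end{equation}
and this function is minimized exactly on $x_0+K$. For $z\in K$ with $|z|=1$, the points $x_\pm=x_0\pm z$ satisfy $\Lambda(x_\pm)=\xi_0\pm Lz$.

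\subsection{When degeneracy can be removed}

\begin{theorem}\label{gap}
Under {\rm(A1)}, the following are equivalent.
\begin{description}
\item[1)] $\kappa\ge0$.
\item[2)] There is a proper algebraic subset $\mathcal E\subset\R^n$ such that, for every $f\notin\mathcal E$ and every admissible $V$, each saddle point with $\bar\vs\in\Gamma$ is non-degenerate.
\item[3)] The gap is zero for every admissible $V$ and every $f$.
\item[4)] For the constrained problems $V=V_{y,0}$, the gap is zero for all $(y,f)$.
\item[5)] For the least squares problems $V=V_{y,1}$, the gap is zero for a dense set of $(y,f)$.
\end{description}
\end{theorem}

\begin{proof}
1) $\Rightarrow$ 2). Consider the map $\Phi(\vs,x)=G(\vs)x-b(\vs)$, for regular $\vs\in\partial S$ and $x\in\R^n$. Its derivative is
\[
(t,v)\mapsto A(t)x-b(t)+G(\vs)v,\qquad t\perp\nu .
\]
If $r\ge s$ at $\vs$, Lemma \ref{normal} gives a nonzero $z\in\ker L_x$. This $z$ is orthogonal to the range of the derivative. By Sard's theorem,
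\[
\{\Phi(\vs,x):\ \vs\text{ regular},\ r(\vs)\ge s(\vs),\ x\in\R^n\}
\]
is a null set. It is semialgebraic, so it lies in a proper algebraic set $\mathcal E$. Regular points are dense in $B$ and $\mathcal E$ is closed. Hence $G(\vs)x-b(\vs)\in\mathcal E$ for all $\vs\in B$ and all $x$. Now 2) follows from (\ref{equil}).

2) $\Rightarrow$ 3). First suppose that $\dom V^*$ lies in a compact subset of $\Gamma$. Then $V$ is finite, so a saddle point exists and $\max P^d=\min R$ for every $f$. By 2), $\min R=\min P$ for $f\notin\mathcal E$. Both sides are finite concave functions of $f$, hence continuous. So they agree for all $f$.

For general $V$, take compact convex sets $Q_j\ni\vs^V$ increasing to $\Gamma$, and put
\begin{equation}\label{approx}
V_j(\xi)=\max_{\vs\in Q_j}\{\la\vs,\xi\ra-V^*(\vs)\}.
\end{equation}
For $\vs\in\dom V^*$ and $0<h\le1$, the point $(1-h)\vs+h\vs^V$ lies in $\Gamma$. Convexity of $V^*$ therefore gives $V_j\uparrow V$. The corresponding functions $P_j$ are continuous, increase to $P$, and share the lower bound $\Xi(\cdot,\vs^V)$. By compactness, $\min P_j\uparrow\min P$. The first case gives $\min P_j=\max_{Q_j}P^d\le\sup P^d$, and 3) follows.

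Clearly 3) implies 4) and 5). It remains to show that both fail when $\kappa<0$. Choose a regular $\vs\in B$ with $r<s$, so that $L$ in (\ref{parab}) is injective. Let $V=V_{y,\theta}$ and $q(x)=\half x^TA_0x-f^Tx$. Since $\xi_0$ is the midpoint of $\Lambda(x_\pm)$, for every $\sigma$ we have
\[
P^d(\sigma)\le\half\Xi(x_+,\sigma)+\half\Xi(x_-,\sigma)
\le V(\xi_0)+\half q(x_+)+\half q(x_-)=:u(y,f).
\]
Take $y=\xi_0-\theta\vs$ and $f=f_0$. Then $\partial V^*(\vs)=\{\xi_0\}$, so (\ref{square}) gives $u=\min_x\Xi(x,\vs)$. Thus
\[
P(x)\ge\Xi(x,\vs)\ge u .
\]
Equality in the first step requires $\Lambda(x)=\xi_0$. Equality in the second requires $x=x_0+w$ with $w\in K$. By (\ref{parab}), both together would give $Lw=0$ and $|w|=1$, which is impossible. Hence $\min P>u\ge\sup P^d$, and 4) fails.

For $\theta=1$, both $u$ and $\min P$ are continuous in $(y,f)$, the latter because the bound (\ref{coercive}) is locally uniform. The gap therefore persists on an open set, and 5) fails.
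\end{proof}

In one example of \cite{WLG}, the primal parts of the saddle points form the convex hull of the global minimizers. The next result explains this.

\begin{corollary}\label{envelope}
Let $\kappa\ge0$, let $V$ be admissible, and let $P\not\equiv+\infty$. Then $R$ is the convex envelope of $P$, and $\arg\min R=\operatorname{conv}(\arg\min P)$.
\end{corollary}

\begin{proof}
Changing $f$ adds the same linear function to $P$ and $R$. So Theorem \ref{gap} gives $P^*=R^*$, and $R=P^{**}$. The function $P$ is lower semicontinuous and grows at least quadratically. Hence each finite value of $P^{**}$ is attained by a finite convex combination of points of the graph of $P$ \cite[Corollary 3.47]{RW}. This gives the second claim.
\end{proof}

\section{Local minimizers}

The sufficiency part below follows the pattern of \cite{BVB}: one looks for a direction of negative curvature that leaves $\Lambda$ unchanged to first order. For the relation between inertia and the topology of sets defined by quadrics, see \cite{AL}.

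\begin{theorem}\label{local}
Assume {\rm(A1)}.
\begin{description}
\item[1)] If $\kappa\ge1$, then for every admissible $V$ and every $f$, each local minimizer of $P$ with finite value is global.
\item[2)] If $\kappa\le0$, there are a smooth admissible $V$ and a load $f$ for which $P$ has a local minimizer that is not global.
\item[3)] If $1\le\kappa<\infty$, then for every finite admissible $V$ and every $f$, each nonempty set $\{P<\alpha\}$ is $(\kappa-1)$-connected. Some set of this form is not $\kappa$-connected.
\end{description}
\end{theorem}

\begin{proof}
Use coordinates in which $G(\vs^0)=I$. Mollifying a finite admissible $V$ with a symmetric, compactly supported kernel preserves convexity and monotonicity, and does not decrease $V$. So it preserves admissibility and the quadratic lower bound in (\ref{coercive}).

1). At a regular point, $D\Lambda(x)K\subset F^\perp$. Therefore
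\begin{equation}\label{kernel}
\dim\big(\ker G(\vs)\cap\ker D\Lambda(x)\big)\ge\kappa
\end{equation}
for all regular $\vs\in B$ and all $x$. By density and upper semicontinuity, (\ref{kernel}) holds on all of $B$.

Suppose first that $V$ is smooth, and put $\sigma=\nabla V(\Lambda(x))\in\overline\Gamma$. Then
\[
\nabla^2P(x)=G(\sigma)+D\Lambda(x)^T\,\nabla^2V(\Lambda(x))\,D\Lambda(x).
\]
If $\lambda(\sigma)<0$, the point $\pi(\sigma)$ in (\ref{proj}) lies in $B$, and the kernel there is the lowest eigenspace of $G(\sigma)$. By (\ref{kernel}), the Hessian form equals $\lambda(\sigma)\|\cdot\|^2$ on a subspace of dimension at least $\kappa$. Expanding $P(x')\ge\Xi(x',\sigma)$ about $x$ now gives, for all $x,x'$,
\begin{equation}\label{global}
P(x')\ge P(x)+\nabla P(x)^T(x'-x)+\half\min\{0,\lambda_{\min}(\nabla^2P(x))\}\,\|x'-x\|^2 .
\end{equation}
We have also shown that a critical point is either a global minimizer or has at least $\kappa$ negative Hessian eigenvalues.

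For general $V$, mollify the Lipschitz functions (\ref{approx}) to obtain smooth problems with $P_j\le\tilde P_j\le P_j+1/j$. Let $\bar x$ minimize $P$ on a closed ball centred at $\bar x$, with $P(\bar x)<\infty$. Let $x_j$ minimize $\tilde P_j(x)+\|x-\bar x\|^4$ on this ball. The minimum is at most $P(\bar x)+1/j$. Along any subsequence with $x_j\to\hat x$, monotonicity gives $\liminf\tilde P_j(x_j)\ge P(\hat x)\ge P(\bar x)$. Hence $x_j\to\bar x$ and $\tilde P_j(x_j)\to P(\bar x)$. The optimality conditions at $x_j$ give $\nabla\tilde P_j(x_j)\to0$ and $\nabla^2\tilde P_j(x_j)\succeq-o(1)I$. Applying (\ref{global}) and passing to the limit yields $P(x')\ge P(\bar x)$ for every $x'$.

2). Choose a regular $\vs\in B$ with $r\le s$. Then $\dim\ker L\le1$, so there is $z\in K$ with $|z|=1$ and $\ker L\subset\R z$. Put
\[
V(\xi)=\la\vs,\xi\ra+\delta\dist\big(\xi,[\xi_0-Lz,\xi_0+Lz]\big),\qquad f=f_0 .
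\]
The domain of $V^*$ is the closed ball of radius $\delta$ about $\vs$, so $V$ is admissible for small $\delta>0$. By (\ref{parab}) and (\ref{square}), the minimizers of $P$ are exactly $x_+$ and $x_-$.

Fix a small closed ball about $x_-$, and replace $f_0$ by $f_0+\epsilon z$ with $\epsilon>0$ small. The minimum over the ball is then strictly below the minimum over its boundary, and strictly above the value at $x_+$. Both inequalities survive a sufficiently fine mollification.

3). Consider a continuous map from a sphere of dimension less than $\kappa$ into $\{P<\alpha\}$. Mollify $V$ and change $f$ slightly. For almost every new load, the resulting function $\tilde P$ is Morse by Sard's theorem. For almost every load it also has a unique global minimizer, since its minimum value is a concave function of the load. For small changes, some compact regular sublevel set of $\tilde P$ contains the image of the sphere and lies in $\{P<\alpha\}$.

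By 1) and Morse theory, this sublevel set has the homotopy type of a complex with one $0$-cell and all other cells of dimension at least $\kappa$. So the map is null-homotopic.

For sharpness, take a regular $\vs\in B$ with $r-s=\kappa$. Let $f=f_0$ and $V(\xi)=\la\vs,\xi\ra+\delta\|\xi-\xi_0\|$, with $\delta>0$ small. The minimizers form the $\kappa$-sphere $\{x_0+z:Lz=0,\ |z|=1\}$. For $\alpha$ slightly above the minimum, $\{P<\alpha\}$ lies in a tubular neighbourhood of this sphere, and hence retracts onto it.
\end{proof}

\section{Linear perturbation method}

In computations one solves the convex problem
\begin{equation}\label{sdp}
\min_{X\succeq xx^T}\ V\Big(\big(\half\la A_k,X\ra-b_k^Tx\big)_{k=1}^m\Big)+\half\la A_0,X\ra-f^Tx .
\end{equation}
For $\vs\in S$, its objective is at least $\Xi(x,\vs)+\half\la G(\vs),X-xx^T\ra$. So the objective is at least $R(x)$, and it equals $P(x)$ at $X=xx^T$. When $\kappa\ge0$, the value of (\ref{sdp}) is therefore $\min P$.

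\begin{algorithm}\label{alg}\rm\hfill
\begin{description}
\item[Step 1] Draw $g$ uniformly from $[-\epsilon,\epsilon]^n$.
\item[Step 2] Find a feasible point $(\hat x,\hat X)$ of (\ref{sdp}), with load $f+g$, whose value is within $\delta$ of optimal.
\item[Step 3] Return $\hat x$.
\end{description}
\end{algorithm}

The following error bound is a continuous version of the isolation argument of \cite{MVV}.

\begin{proposition}
Let $\kappa\ge0$, let $V$ be admissible, and let $P\not\equiv+\infty$. Suppose that the minimizers of $P-\la g,\cdot\ra$ lie in $[-\beta,\beta]^n$ whenever $\|g\|_\infty\le2\epsilon$, and let $0<\delta\le\beta\epsilon$. In Algorithm \ref{alg}, the perturbed problem almost surely has a unique minimizer $x(g)$, and
\[
P(x(g))\le\min P+2n\beta\epsilon,\qquad
\mathbb E\|\hat x-x(g)\|_1\le2n\sqrt{\beta\delta/\epsilon}.
\]
\end{proposition}

\begin{proof}
The first bound follows from $|g^Tx|\le n\beta\epsilon$ on the cube. By Corollary \ref{envelope}, $\phi:=P^*$ equals $R^*$. It is differentiable at almost every $g$, and then $x(g)=\nabla\phi(g)$ is the unique minimizer. The point $\hat x$ is a $\delta$-subgradient of $\phi$ at $g$. Hence, for $0<h\le\epsilon$,
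\[
h\,|\hat x_i-x_i(g)|\le\phi(g+he_i)-2\phi(g)+\phi(g-he_i)+\delta .
\]
First differences of $\phi$ with step $h$ are at most $\beta h$ in absolute value. Integration over $g_i$ telescopes, so the second difference has mean at most $\beta h^2/\epsilon$. Take $h=\sqrt{\delta\epsilon/\beta}$ and sum over $i$.
\end{proof}

We now ask whether a different method can handle more operators. Fix an operator, with $C=\{0\}$, and consider $N$ coupled copies of it:
\[
(\mathcal P_N):\quad\min_{x_1,\dots,x_N\in\R^n}\ V(\Lambda(x_1),\dots,\Lambda(x_N))+\sum_{j=1}^N\Big(\half x_j^TA_0x_j-f_j^Tx_j\Big).
\]
The input consists of $N$, rational loads $f_j$, and a strictly convex rational quadratic $V$. The idea that one non-convex relation, together with linear constraints, can encode a Boolean choice appears in \cite{BJO}. Here Lemma \ref{normal} supplies that choice.

\begin{theorem}\label{hard}
Fix a rational operator satisfying {\rm(A1)}, with $C=\{0\}$.
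\begin{description}
\item[1)] If $\kappa\ge0$, the value of $(\mathcal P_N)$ can be computed to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.
\item[2)] If $\kappa<0$, there is $\gamma>0$ such that computing this value to accuracy $\gamma N$ is NP-hard.
\end{description}
\end{theorem}

\begin{proof}
1). By Example \ref{product} and Theorem \ref{gap}, the value is that of (\ref{sdp}) for the product operator. Choose $\vs^0$ rational, and use (\ref{coercive}) at $(\vs^0,\dots,\vs^0)$. Together with $\min P\le V(0)$, this bounds the squared norm of a minimizer by a number $\beta$ of polynomial bit length. Add the constraint $\operatorname{tr}X\le\beta+2nN$ to (\ref{sdp}). The value is unchanged. The feasible set is now bounded and contains a ball of inverse polynomial radius about $(0,I)$. The ellipsoid method applies \cite{GLS}.

2). Choose a regular $\vs$ with $r<s$, and $z\in K$ with $|z|=1$. Since $L$ is injective, $\ell=\xi_0+\R Lz$ is a line. Let $\omega$ be an affine function with $\omega(\xi_0\pm Lz)=\pm1$, and put
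\[
W(x)=\half(x-x_0)^TG(\vs)(x-x_0)+\dist(\Lambda(x),\ell)^2 .
\]
By (\ref{square}), $W$ has the form $(\mathcal P)$ with a convex quadratic outer function. By (\ref{parab}), it vanishes exactly at $x_\pm$. It is also coercive. Indeed, $\nu\perp Lz$ gives
\[
\dist(\xi,\ell)^2\ge h\la\nu,\xi-\xi_0\ra-\tfrac14h^2\|\nu\|^2,
\]
and $G(\vs+h\nu)\succ0$ for small $h>0$.

Fix $0<\delta<1$. For a sufficiently small rational $\eta>0$, we have:
\begin{description}
\item[(i)] $W>-\delta\eta$ everywhere;
\item[(ii)] $W(x)>12\eta$ whenever $|\omega(\Lambda(x))|\le1-\delta$;
\item[(iii)] $W(x_\pm)<\delta\eta$ and $|\omega(\Lambda(x_\pm))\mp1|<\delta$.
\end{description}
These remain true after adding a small positive multiple of $\|\Lambda(x)\|^2$, which makes the outer function strictly convex. They then survive small changes in the coefficients of the outer function, the load and $\omega$. Outside a fixed ball this follows from (\ref{coercive}), and inside it from compactness. We may thus take all these coefficients rational. They depend only on the operator and $\delta$.

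Given a graph on $N$ vertices with maximum degree three, put $\omega_j=\omega(\Lambda(x_j))$ and minimize
\[
\sum_jW(x_j)+\eta\sum_{\text{edges }ij}(\omega_i+\omega_j)^2 .
\]
This is an instance of $(\mathcal P_N)$. Let $v$ be its value, and let $u$ be the least number of edges left uncut by a bipartition. Choosing $x_j=x_\pm$ according to an optimal bipartition and using (iii) gives $v/\eta\le4u+19\delta N$.

Conversely, given $x_1,\dots,x_N$, partition the vertices by the signs of the $\omega_j$. Call $j$ bad if $|\omega_j|\le1-\delta$. By (ii), a bad vertex pays at least $4\eta$ for each of its edges. An uncut edge with no bad endpoint pays at least $4\eta(1-\delta)^2$. With (i), this gives
\[
v/\eta\ge4(1-\delta)^2u-\delta N\ge4u-13\delta N .
\]
For some absolute $\gamma_0>0$, estimating $u$ within $\gamma_0N$ on such graphs is NP-hard \cite{AK}. Taking $\delta=\gamma_0/19$ and $\gamma=\eta\gamma_0$ completes the reduction.
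\end{proof}

\begin{remark}\rm
Unless ${\rm P}={\rm NP}$, no polynomial-time method solves $(\mathcal P_N)$ for any rational operator on which linear perturbation fails. This applies in particular to polynomially many steps of the quadratic perturbation method of \cite{WLG}. Such methods may still succeed on particular or random instances.
\end{remark}

\section{Computing the index}

Factor $\det G=\prod_jp_j^{r_j}$, up to a constant, into powers of distinct irreducible real polynomials. Let $X_j=\{p_j=0\}\subset\R^m$. Let $\mathcal J$ be the set of those $j$ for which $X_j$ contains a nonempty relatively open part of $B$.

There is an algebraic set $Y_j\subset X_j$ of dimension at most $m-2$ with the following properties. On $X_j\setminus Y_j$, no other factor vanishes, $\nabla p_j\ne0$, and the numbers $r$, $s$ and the rank of the second fundamental form are constant. This follows by computing ranks over the fraction field of $\R[\vs]/(p_j)$. Write $\kappa_j$ for the constant value of $r-s$, and $c_j$ for the constant rank. The number $c_j$ is the dimension of the projective dual variety of $X_j$.

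\begin{theorem}\label{det}
Under {\rm(A1)}, the following hold.
\begin{description}
\item[1)] $\kappa=\min_{j\in\mathcal J}\kappa_j$.
\item[2)] For $j\in\mathcal J$ we have $\kappa_j\le r_j-1-c_j$, with equality if all $b_k=0$.
\item[3)] For almost every $t$, the values of $r-s$ at the singular points of the line $\vs^0+\R t$ are exactly the numbers $\kappa_j$, over all $j$.
\end{description}
\end{theorem}

\begin{proof}
1). On the regular set, $r$ is locally constant and $s$ is lower semicontinuous. So the minimum defining $\kappa$ is attained on a relatively open set. Some $X_j$ contains an open part of that set, and this part is not contained in $Y_j$. Conversely, for $j\in\mathcal J$, the set $X_j\setminus Y_j$ contains regular points of $B$.

2). Near such a point, $\det G$ is $\lambda^r$ times a nonvanishing analytic function. Comparing orders of vanishing gives $r=r_j$. By Lemma \ref{regular}(c), $\dim F\le m-1-c_j$, with equality if all $b_k=0$.

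3). Almost every line through $\vs^0$ misses all the $Y_j$, and each $p_j$ is nonconstant on it. The roots of $h\mapsto\det(G(\vs^0)+hA(t))$ are real. So the line meets every $X_j$, and does so outside $Y_j$.
\end{proof}

For homogeneous $\Lambda$, the criterion therefore has a geometric form: \emph{the gap always vanishes if and only if each factor $p_j$ with $j\in\mathcal J$ has multiplicity greater than the dimension of its dual variety.} In general, one random eigenvalue problem and some rank computations give a lower bound on $\kappa$. This bound is exact when every factor belongs to $\mathcal J$.

In the rest of the paper $C=\{0\}$.

\begin{example}\rm
Let $A_0=0$ and all $b_k=0$. For $m=2$, the boundary of the planar cone $S$ is flat, so $\kappa\ge0$. This recovers Proposition 2 of \cite{WLG}.

For $m\ge3$, $n\ge2$ and generic positive definite $A_k$, Bertini's theorem shows that $\det G$ is irreducible. Then $r_1=1$. Also $c_1\ge1$, since a flat piece of the boundary would give a linear factor. Hence $\kappa<0$, and linear perturbation fails on an open set of least squares problems. Replacing $\vs$ by $\epsilon\vs$ in the proof of Theorem \ref{gap} gives such failures with arbitrarily small loads. So for generic forms, the guarantee of \cite{WLG} stops exactly at two.
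\end{example}

\begin{example}\rm
Let $A_0=0$, all $b_k=0$ and $A_1=I$. Let $A_2,\dots,A_m$, with $m\ge3$, be anticommuting symmetric involutions of $\R^{2r}$. Then
\[
\det G=(\vs_1^2-\vs_2^2-\dots-\vs_m^2)^r,\qquad \kappa=r-m+1 .
\]
By the Radon--Hurwitz theorem, $m-2\le r$, with equality possible only for $r=1,2,4,8$. So the gap always vanishes except in the four cases given by the Hopf maps. For $r=16$ and $m=11$, the matrices generate the full matrix algebra. They have no common Kronecker factor $I_k$ with $k>1$, and yet $\kappa=6$.
\end{example}

\begin{example}\rm
A quadratic perturbation $\frac\rho2\|x-\bar x\|^2$ replaces $A_0$ by $A_0+\rho I$, and its centre acts as a load. Consider
\[
V(UW^T)+\tfrac\rho2\|U-\bar U\|_F^2+\tfrac\rho2\|W-\bar W\|_F^2,
\qquad U\in\R^{p\times k},\ W\in\R^{q\times k},\ \rho>0 .
\]
Here $S$ is a ball in the spectral norm. Its regular points have a simple top singular value, with singular vectors $u,v$. Thus $r=k$ and $F=\{T:Tv=0,\ T^Tu=0\}$, so $s=p+q-1$. The gap vanishes for all admissible $V$ and all centres exactly when $k\ge p+q-1$. Local minimizers are always global exactly when $k\ge p+q$.
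\end{example}

\begin{remark}\rm
When the operator is part of the input, deciding whether $\kappa\ge0$ is co-NP-hard. Take all $b_k=0$ and
\[
G(\vs)=\operatorname{diag}(1\pm\vs_k)_{k=1}^m\ \oplus\begin{pmatrix}1&(M\vs)^T\\ M\vs&I\end{pmatrix},\qquad\rank M\ge2 .
\]
If $\|M\vs\|\le1$ on $[-1,1]^m$, then $S$ is this cube and $\kappa\ge0$. Otherwise $\partial S$ has a curved piece with $r=1$, and $\kappa<0$. For $M$ a multiple of the oriented incidence matrix of a graph, distinguishing these cases is the maximum cut problem.
\end{remark}

\section{Applications to sensor networks}

Consider sensors $x_i\in\R^d$ and fixed anchors $a_k\in\R^d$, where every sensor is joined to some anchor by a path of measured edges. Let $A_0=0$. The components of $\Lambda$ are $\half\|x_i-x_j\|^2$ for edges between sensors, and $\half\|x_i\|^2-a_k^Tx_i$ for edges to anchors. Positive multipliers satisfy (A1).

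Let $H$ be the multigraph obtained by merging all anchors into one vertex $0$. Its \emph{blocks} are its bridges and its maximal 2-connected parts, with two parallel edges counted as a cycle. For a block $\mathcal B$, put
\[
D(\mathcal B)=(\text{number of vertices of }\mathcal B)-1+e(\mathcal B).
\]
Here $e(\mathcal B)$ is the dimension of the affine hull of the anchors used by edges of $\mathcal B$, and is $0$ if there are none.

\begin{theorem}\label{network}
For this operator, $\kappa=d-\max_{\mathcal B}D(\mathcal B)$.
\end{theorem}

\begin{proof}
In each block, use positions relative to the vertex of the block nearest to $0$. This splits the operator into a product over blocks. By Example \ref{product}, we may assume that $H$ is one block with $N$ sensors and $e=e(H)$. In a block without anchors, the root acts as one anchor at the origin.

We have $G(\vs)=\Omega(\vs)\otimes I_d$, where $\Omega(\vs)$ is the weighted Laplacian with row and column $0$ removed. For $u\in\R^N$ and $w\in\R^d$,
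\begin{equation}\label{flux}
b(t)^T(u\otimes w)=w^T\sum_{\text{anchor edges }ik}t_{ik}u_ia_k .
\end{equation}
If $\Omega(t)u=0$, summing its coordinates gives $\sum t_{ik}u_i=0$. The sum in (\ref{flux}) then lies in the $e$-dimensional space spanned by differences of anchors.

Let $\vs$ be regular, put $j=\dim\ker\Omega(\vs)$, and choose $u\ne0$ in this kernel. By Lemma \ref{regular}(b), the $N$ equations $\Omega(t)u=0$ imply $A(t)K=0$. By (\ref{flux}), at most $je$ further equations give $b(t)\perp K$. Since $e\le d$,
\[
r-s\ge jd-N-je\ge d-N-e .
\]

It remains to find a point of equality. For a single edge take $\vs=0$. Otherwise fix an edge $e_0=\{0,v\}$. By the $st$-numbering theorem \cite{LEC}, there are distinct values $u_i$, with $u_0=0$ least and $u_v$ greatest, such that every other vertex has both a lower and a higher neighbour. Each edge other than $e_0$ lies on an increasing path from $0$ to $v$ that avoids $e_0$. Summing such paths gives a flow $\varphi$ that is positive on all these edges.

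On them put $\vs_{ij}=\varphi_{ij}/|u_i-u_j|$. On $e_0$ put minus the total flow divided by $u_v$. Then $\Omega(\vs)u=0$. Since $H-e_0$ is connected, $\Omega(\vs)$ is a positive definite matrix minus a matrix of rank one. It is therefore positive semidefinite with kernel $\R u$. So $r=d$, the least possible value, and $\vs$ is regular.

As $t$ varies, the numbers $t_{ij}(u_i-u_j)$ run over all edge flows. Hence $t\mapsto\Omega(t)u$ has rank $N$, and its kernel corresponds to the circulations. Any two anchor edges lie on a common cycle, whose unit circulation makes the sum in (\ref{flux}) the difference of their anchors. Thus $s=N+e$.
\end{proof}

So the relaxation is exact for all least squares data and all loads precisely when $d\ge D(\mathcal B)$ for every block. Local minimizers are always global precisely when all these inequalities are strict. For example, one planar sensor joined to one, two or three affinely independent anchors has index $1$, $0$ or $-1$, respectively.

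\section{Conclusion}

Under strict dual feasibility, one integer determines how a quadratic operator behaves over all convex outer functions and all loads. If $\kappa\ge1$, every local minimizer is global. If $\kappa=0$, non-global local minimizers occur, but one generically perturbed semidefinite problem still gives a global minimizer of the perturbed problem. If $\kappa<0$, there is a duality gap on an open set of least squares problems. In that case, for a rational operator and $C=\{0\}$, the value of coupled copies is NP-hard to approximate.

The necessity proofs use the freedom to choose the load. They do not classify operators that are exact only for a fixed load such as $f=0$, a question that includes the convexity of joint numerical ranges.

\end{document}
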